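# The Optimal Dependence on Menu Size and Inventory in Blind Network Revenue Management and Bandits with Knapsacks Under Limited Switches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a firm that learns its demand while selling from $d$ resources over $T$ periods. It has $K$ price vectors and may change its prices at most $s$ times. Simchi-Levi, Xu, and Zhao (2025) found the optimal exponent of $T$ in the regret. Their upper and lower bounds differ by a factor $K^{5/2}(d+1)^{7/2}(T/B)^2$, where $B$ is the inventory, and they asked for the correct dependence on $K$. We answer this question for every switching budget, up to logarithmic factors. We also determine the dependence on $B$, including when $B=o(T)$, except when the switching budget is exactly one short of a phase transition. Outside that case our bounds differ by a factor of at most $d+1$, and on a wide range of switching budgets they match in $d$ as well. The optimal regret has two terms, one of which depends on how many switches the firm lacks to afford another round of exploration.

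## 1. Introduction

In blind network revenue management (BNRM; Besbes and Zeevi 2012), a firm posts prices from a finite menu, observes random demand, and serves it from inventory that cannot be replenished. Bandits with knapsacks (BwK; Badanidiyuru et al. 2018) allows an arbitrary joint distribution of revenue and consumption. With $K$ actions and inventory $B\le T$, its worst-case regret is of order $T\sqrt{K/B}$, up to logarithmic factors.

Many firms can change prices only a few times in a season. Simchi-Levi, Xu, and Zhao (2025), henceforth SXZ, modeled this by a hard budget of $s$ switches. Put
$$
D=d+1,\qquad \nu=\max\Big\{0,\Big\lfloor\frac{s-D}{K-1}\Big\rfloor\Big\},\qquad \beta_\nu=\frac{1-2^{-\nu}}{2-2^{-\nu}} .
$$
Thus $\beta_0=0$, $\beta_1=1/3$, $\beta_2=3/7$, and $\beta_\nu\uparrow1/2$. A *phase* is a set of switching budgets with the same $\nu$. SXZ proved that the optimal regret lies between
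$$
\widetilde\Omega\Big(\frac BT\,D^{-3}K^{\beta_\nu-5/2}\,T^{1-\beta_\nu}\Big)
\quad\text{and}\quad
\widetilde O\Big(\frac TB\,D^{1/2}K^{\beta_\nu}\,T^{1-\beta_\nu}\Big), \tag{1}
$$
where tildes hide logarithmic factors.

These bounds identify the exponent of $T$, but not the cost of a large menu or of scarce inventory. Without resources ($d=0$), Simchi-Levi and Xu (2023) determined the dependence on $K$. SXZ note that those techniques do not directly handle resources, and they leave the gap in $K$ open. To our knowledge, (1) has not been improved since.

### 1.1. Contributions

Define the *shortfall*
$$
m=(\nu+1)(K-1)+D-s ,
$$
the number of extra switches needed to enter the next phase. We have $1\le m\le K-1$ whenever $s\ge D$. We show that the regret is governed by
$$
T\left[\frac mK\Big(\frac mB\Big)^{\beta_\nu}+\Big(\frac KB\Big)^{\beta_{\nu+1}}\right]. \tag{2}
$$
Our lower bounds assume $K\ge 2D$, as do those of SXZ.

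First, in the regime of SXZ ($d$ fixed and $B$ proportional to $T$), expression (2) is the optimal regret for **every** $s$, up to logarithmic factors. This closes the gap in $K$. For example, when $\nu=1$, the bounds (1) place the regret between $K^{-13/6}T^{2/3}$ and $K^{1/3}T^{2/3}$. The true order is
$$
m^{4/3}K^{-1}T^{2/3}+K^{3/7}T^{4/7}.
$$

Second, our upper bound holds for all inventory levels, and its dependence on $B$ is optimal whenever $m\ge2$. It always implies regret $\widetilde O(T(K/B)^{\beta_\nu})$. This removes the factor $D^{1/2}$ from (1) and replaces $T/B$ by $(T/B)^{\beta_\nu}$.

Third, we track the dependence on $d$. Our bounds differ by at most a factor $D$ on this account. They match in all of $K,d,s,T,B$ when $m\ge\max\{2,D^2\}$, and also when $m\ge\max\{2D,K/2\}$.

For $d=0$ and $B=T$, expression (2) is the rate of Simchi-Levi and Xu (2023). Our contribution is the case $d\ge1$.

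### 1.2. Challenges and Approaches

#### 1.2.1. Algorithmic techniques.

We use the epoch grid of batched bandits (Perchet et al. 2016, Gao et al. 2019). From Simchi-Levi and Xu (2023) we take the idea of giving a random set of about $m$ actions one fewer visit and making their visits longer. With resources, the proper length of a visit depends on other actions, some of which are still poorly estimated. A long visit also unbalances the inventory, and no switches are available to rebalance it at once. We use three devices.

The first is pessimistic accounting. We charge every pull to a mixture of actions that is feasible under pessimistic estimates. Such a mixture stays feasible as data accumulate. Its unplayed part can therefore be left to one final linear program, which costs at most $D$ switches.

The second is a single log-barrier program in place of the $K$ exploration programs of SXZ. Exploration distributions with low loss and good coverage are familiar from contextual bandits (Agarwal et al. 2014, Agrawal et al. 2016, Foster et al. 2020). To initialize ours, we use exponential bid prices (Buchbinder and Naor 2009) learned on a random sample (Devanur and Hayes 2009).

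The third is a rule that sets the length of a long visit without using the identity of the action being visited. Read backward in time, these visits form an adapted random sample, so their total consumption is balanced with high probability. The proof caps each term in the spirit of sensitivity sampling (Langberg and Schulman 2010) and uses the volume argument of Blum and Kalai (1999).

#### 1.2.2. Lower bound techniques.

We track cover times, following Simchi-Levi and Xu (2023). As in SXZ, the actions fall into nearly identical types that must all be used. We build the types from an orthogonal matrix with bounded entries, which reduces the loss in $d$. To obtain the dependence on $B$, we perturb consumption, as Badanidiyuru et al. (2018) do, and measure cover times in inventory rather than in periods.

**Roadmap.** Section 2 gives the model, and Section 3 develops the planning tools. Section 4 presents the algorithm and both theorems. Section 5 lists what remains open. Proofs are in the appendix.

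## 2. Problem Formulation

**BwK setup.** There are $K$ arms, $d\ge0$ resources with inventories $B_i>0$, and $T$ periods. Pulling arm $k$ produces an observed vector in $[0,1]^{1+d}$, consisting of a reward and $d$ consumptions. These vectors are independent across pulls and identically distributed for each arm. Their coordinates may be dependent. The unknown means are $r_k$ and $c_{ik}$.

Play ends after period $T$, or in the first period in which cumulative consumption exceeds an inventory. In the latter case, that period's reward is lost. There is no null arm. We write $B=\min\{T,B_1,\dots,B_d\}$.

**BNRM setup.** Here an arm is a price vector for $n$ products, and demand is a random vector in $[0,1]^n$. Revenue and consumption are known linear functions of demand, with coefficients at most $p_{\max}$ and $a_{\max}$. Dividing them by $np_{\max}$ and $na_{\max}$ gives a BwK instance, so our upper bound applies to BNRM.

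Conversely, let one product have price 1 and consume nothing. For each $i$, let another product have price 0 and consume one unit of resource $i$. Every BwK instance is then a demand distribution for this BNRM problem. Hence our lower bound applies to BNRM with $n\ge d+1$.

**Performance metrics.** A switch occurs when consecutive periods use different arms. Let $\Phi[s]$ be the set of learning policies that never make more than $s$ switches. Following SXZ, we use two notions of regret:

- $R^\phi(T)$ is the worst-case expected revenue loss of $\phi$ against the best policy that knows the distributions.
- $R_s^\phi(T)\le R^\phi(T)$ is the same quantity when that benchmark is also limited to $s$ switches.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Warm-up: Planning with Pessimistic Estimates

### 3.1. The Deterministic Linear Program

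For the upper bound, rescale each resource so that its inventory is $B$. Put $b=B/T\le1$, and treat time as a resource $0$ of which every pull consumes $b$. The deterministic linear program (DLP) is
$$
J=\max\Big\{r\cdot x:\ x\ge0,\ \sum_kc_{ik}x_k\le b\ \text{ for } i=0,\dots,d\Big\}.
$$
By Wald's identity, any policy consumes at most $B+1$ of each resource in expectation, counting its last period. Since $J\le1$, its expected revenue is at most $TJ+T/B$.

### 3.2. Pessimistic Plans

Let $L=3\log(2KT)$. Give each arm an independent *tape* of outcomes, which is read in order as the arm is pulled. Let $\hat r_k(t)$ and $\hat c_{ik}(t)$ average its first $t$ entries. The *clean event* is that, for all $k$, $i\ge1$, and $t\le T$,
$$
|\hat r_k(t)-r_k|\le\sqrt{L/t},\qquad \big|\sqrt{\hat c_{ik}(t)}-\sqrt{c_{ik}}\big|\le\sqrt{L/t}. \tag{3}
$$
An average of $t$ independent $[0,1]$ variables with mean $p$ deviates to $p'$ or beyond with probability at most $e^{-t\,\mathrm{kl}(p',p)}$ (Hoeffding 1963, Theorem 1). Moreover, $\mathrm{kl}(p',p)\ge\max\{2(p'-p)^2,(\sqrt{p'}-\sqrt p)^2\}$. So (3) fails with probability at most $2KDTe^{-L}$.

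Set $\underline r_k(0)=0$, $\bar c_{0k}\equiv b$, and $\bar c_{ik}(0)=1$ for $i\ge1$. Update these by
$$
\underline r_k(t)=\max\big\{\underline r_k(t-1),\ \hat r_k(t)-\sqrt{L/t}\big\},\qquad
\bar c_{ik}(t)=\min\big\{\bar c_{ik}(t-1),\ \big(\sqrt{\hat c_{ik}(t)}+\sqrt{L/t}\big)^2\big\}.
$$
For a vector of sample sizes $N\in\{0,\dots,T\}^K$, define the pessimistic plans and their loss:
$$
\mathcal P(N)=\Big\{x\ge0:\sum_k\bar c_{ik}(N_k)x_k\le b,\ i=0,\dots,d\Big\},\qquad
\mathrm{loss}_N(x)=J-\underline r(N)\cdot x .
$$
These are monotone: increasing $N$ enlarges $\mathcal P(N)$ and does not increase any loss. On the clean event, every plan in $\mathcal P(N)$ is DLP-feasible and has nonnegative loss.

For a tolerance $f>0$, define
$$
\begin{aligned}
y(N,f)&=\arg\max_{y\in\mathcal P(N)}\Big\{\underline r(N)\cdot y+\frac fK\sum_k\log y_k\Big\},\\
p_k(N,f)&=\max\Big\{x_k:\ x\in\mathcal P(N),\ \underline r(N)\cdot x\ge\max_{x'\in\mathcal P(N)}\underline r(N)\cdot x'-f\Big\},\\
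v_k(N,f)&=\min\{Ky_k(N,f),\ Dp_k(N,f)\}.
\end{aligned}
$$
These can be computed from the first $N_k$ observations of each arm $k$. Finally, let $w(t)=\min\{1,\sqrt{4L/(bt)}\}$, with $w(0)=1$.

**Lemma 1.** *Assume (3). Let $x^\circ$ be DLP-feasible, with at most $D$ nonzero coordinates and $r\cdot x^\circ\ge J-\delta$ for some $\delta>0$. Put*
$$
\varepsilon(N)=\sum_kx_k^\circ w(N_k),\qquad u=1+\frac{\delta+3\varepsilon(N)}f,\qquad I=\{k:w(N_k)\le1/2\}.
$$

*(a) Some plan in $\mathcal P(N)$ has loss at most $\delta+3\varepsilon(N)$.*

*(b) The plan $y(N,f)$ and the plans attaining the values $p_k(N,f)$ have loss at most $uf$.*

*(c) We have $\sum_{k\in I}x^\circ_k/y_k(N,f)\le4Ku$ and $\sum_{k\in I}x_k^\circ/v_k(N,f)\le8u$.*

## 4. Learning Under Limited Switches

### 4.1. Upper Bounds

#### 4.1.1. Description of the algorithm.

The algorithm uses $E$ exploration epochs and $g$ *deferred arms*, which skip the last of these epochs. Let $\bar\nu=\lceil\log_2L\rceil$ and choose
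$$
(E,g)=\begin{cases}(\nu+1,\ m+\nu)&\text{if }\nu<\bar\nu\text{ and }m+\nu\le K/4,\\ (\min\{\nu,\bar\nu\},\ 0)&\text{otherwise.}\end{cases} \tag{4}
$$
If $E=0$, play one arm throughout. Otherwise set
$$
\tilde B=\frac B{2^{11}L^2},\qquad \rho=\frac{4g}K,\qquad M_0=\min\{gD,\ 16g+2D(D+1+L)\},\qquad M=\min\{M_0,K/\rho\},
$$
with $M=0$ if $g=0$. The target loss per period is
$$
\delta=(K/\tilde B)^{\beta_E}+\rho\,(M/\tilde B)^{\beta_{E-1}}.
$$
If $\delta>1/100$, again play one arm throughout. Otherwise define
$$
\begin{gathered}
\gamma=\frac K{\delta\tilde B},\qquad \gamma'=\frac M{\delta\tilde B},\qquad
e_l=\max\{\gamma^{1-2^{-l}},\delta\},\qquad f_l=\max\{\rho(\rho\gamma')^{1-2^{-l}},e_{l+1}\},\\
\theta_l=\frac\delta{4Le_{l-1}},\qquad \vartheta_l=\frac\delta{4Lf_{l-1}},\qquad W=\frac{\delta B}L .
\end{gathered}
$$
To *raise* an arm to $t$ means to pull it consecutively until it has at least $t$ pulls in total.

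> **Algorithm 1. Limited-Switch Learning via Pessimistic Plans**
>
> **1. Bid prices.** Draw $\lfloor K/2\rfloor$ arms one at a time, uniformly without replacement. Before each arm, set $\lambda_i=\frac K{DW}e^{Z_i/W}$ for $i=0,\dots,d$, where $Z_i$ is the consumption so far. Pull the arm until its own total consumption, valued at $\lambda$, reaches 1. Let $N_k^1$ be its number of pulls.
>
> After the last of these arms, update the prices once more and call them $\lambda^*$. For each remaining arm, define $N_k^1$ by the same stopping rule with prices $\lambda^*$.
>
> **2. Deferred arms.** Draw distinct arms $k_1,\dots,k_g$ uniformly from those not yet pulled. Set $V_j^0=0$.
>
> **3. Exploration.** For $l=1,\dots,E$:
>
> (a) If $l\ge2$, set $y^l=y(N^{l-1},e_{l-1})$ and $N_k^l=\max\{N_k^{l-1},\lfloor\theta_lTy_k^l\rfloor\}$ for all $k$.
>
> (b) Raise each non-deferred arm $k$ to $N_k^l$. Begin with the current arm if it is not deferred.
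>
> (c) If $l<E$, do the following for $j=g,g-1,\dots,1$.
>
> - Raise $k_j$ to $N^l_{k_j}$.
> - Form $N^{l,j}$ from $N^l$ by replacing coordinate $k_i$ with $\min\{N^l_{k_i},V_i^{l-1}\}$ for every $i<j$.
> - If $M=M_0$, compute $v^{l,j}=v(N^{l,j},f_{l-1})$ and raise $k_j$ to $\lfloor\vartheta_lTv^{l,j}_{k_j}/M\rfloor$.
> - Let $V_j^l$ be the total number of pulls of $k_j$.
>
> **4. Exploitation.** Let $\hat N$ be the current pull counts. Find a vertex $\hat x$ that maximizes $\underline r(\hat N)\cdot x$ subject to $x\in(1-\delta)\mathcal P(\hat N)$ and $x\ge\hat N/T$. Raise each arm $k$ to $\lfloor T\hat x_k\rfloor$, and then keep the last arm. If the program is infeasible, keep the current arm.

#### 4.1.2. Discussion of the deferred arms.

The vectors $N^l$ ignore the extra observations collected in step 3(c). They therefore do not depend on which arms were deferred. The vector $v^{l,j}$ does use extra observations, but only from arms that come *later* in the same epoch. It treats $k_j$ like any other arm.

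All observations needed for $v^{l,j}$ are available when it is computed. In particular, when $l=1$, the replaced coordinates of $N^{1,j}$ are zero. Every optimization step is a linear or concave maximization problem in $K$ variables.

#### 4.1.3. Theoretical guarantees.

**Theorem 1.** *Let $K\ge\max\{2,D\}$, $T\ge1$, and $s\ge0$, and let the inventories be arbitrary. The policy $\phi$ above belongs to $\Phi[s]$, and*
$$
R_s^\phi(T)\le R^\phi(T)\le C\log^2(2KT)\;T\left[\frac mK\Big(\frac{\kappa m}B\Big)^{\beta_\nu}+\Big(\frac KB\Big)^{\beta_{\nu+1}}\right],
$$
*where*
$$
\kappa=\min\Big\{D,\ 1+\frac{D^2}m,\ \frac{K^2}{m^2}\Big\}.
$$

The proof is in Appendix B.

### 4.2. Lower Bounds

Let $\bar B=\max_iB_i$, with $\bar B=T$ when $d=0$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that $K\ge2D$, that $B_i\le T/2$ for all $i$, and that $\bar B\ge\max\{K,C\}$. For every $s\ge0$ and every $\phi\in\Phi[s]$,*
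$$
R^\phi(T)\ge R_s^\phi(T)\ge\frac{c\,T}{\log^2T}\left[\chi\,\frac mK\Big(\frac m{B'}\Big)^{\beta_\nu}+\Big(\frac K{\bar B}\Big)^{\beta_{\nu+1}}\right],
$$
*where*
$$
\chi=\begin{cases}1,&m\ge2D,\\ D^{-(1-\beta_\nu)},&m<2D,\end{cases}\qquad\qquad
B'=\begin{cases}\bar B,&m\ge2,\\ T,&m=1.\end{cases}
$$

The condition $B_i\le T/2$ is the condition of SXZ after normalization. They allow $B_i\le T$ with consumption up to 2.

**Proof idea.** Divide a trajectory into $\nu+1$ stages, each ending when all but about $m/(\nu+1)$ arms have been visited. If a stage lasts too long, many arms are neglected while still poorly estimated. Secretly improving one of them then causes a large loss. If every stage ends early, too few switches remain to use every type of arm, and inventory is wasted. Repeating the argument with one more stage gives the second term. Appendix C contains the proof.

### 4.3. Implications

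**The optimal regret.** Take equal inventories under the assumptions of Theorem 2. Suppose that $m\ge2$ or that $B$ is proportional to $T$. Apart from logarithmic factors, the two theorems differ by at most $\kappa^{\beta_\nu}/\chi\le D$. So (2) is the optimal regret for every fixed $d$. The ratio is bounded by an absolute constant if $m\ge D^2$ or $m\ge\max\{2D,K/2\}$.

**Switches matter within a phase.** For fixed $d$ and large $B$, moving from the first budget of a phase to the last reduces the optimal regret by a factor of order $K^{1+\beta_\nu}$, up to logarithms. Both bounds in (1) are constant over a phase.

**Scarce inventory.** When $\nu=1$, the upper bound in (1) is sublinear only if $B\gg T^{2/3}$. Theorem 1 is sublinear once $B$ exceeds $K$ by a polylogarithmic factor. Moreover, for $B\ge4K$, a budget of $(K-1)\lceil\log_2\log_2(B/K)\rceil+D$ switches achieves $\widetilde O(T\sqrt{K/B})$, the best worst-case rate with unlimited switches.

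## 5. Concluding Remarks

We have determined how the optimal regret under resource and switching constraints depends on the menu size and, with one exception, on the inventory. Three questions remain:

1. Outside the two ranges in Section 4.3, a factor of up to $d+1$ separates our bounds.
2. When $m=1$ and $B=o(T)$, the first terms differ by a further factor $(T/B)^{\beta_\nu}$.
3. Like SXZ, we prove lower bounds only for $K\ge2(d+1)$ and for a worst-case choice of prices and consumption matrix.

---

# Appendix

## A. Proof of Lemma 1

Write $w_k=w(N_k)$ and $\varepsilon=\varepsilon(N)\le1$, and suppress the argument $N$. On the clean event, $\underline r_k\ge r_k-w_k$. If $w_k<1$, then also
$$
\bar c_{ik}\le\big(\sqrt{c_{ik}}+w_k\sqrt b\big)^2\le(1+w_k)(c_{ik}+w_kb).
$$
Set $\tilde x_k=x_k^\circ(1-w_k)/(1+\varepsilon)$. Then $\sum_k\bar c_{ik}\tilde x_k\le(b+\varepsilon b)/(1+\varepsilon)=b$, so $\tilde x\in\mathcal P(N)$.

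The quantity $\sum_kx_k^\circ(1-w_k)\underline r_k$ lies in $[0,1]$ and is at least $J-\delta-2\varepsilon$. Dividing it by $1+\varepsilon$ loses at most $\varepsilon$. Hence $\mathrm{loss}(\tilde x)\le\delta+3\varepsilon=(u-1)f$, which proves (a).

The first-order condition for $y$ states that, for all $x\in\mathcal P(N)$,
$$
\underline r\cdot(x-y)+\frac fK\sum_k\frac{x_k}{y_k}\le f. \tag{5}
$$
Thus $y$ is within $f$ of the pessimistic optimum, and in particular $p_k\ge y_k>0$. By (a), every plan within $f$ of that optimum has loss at most $uf$. This proves (b).

Taking $x=\tilde x$ in (5) and using $\underline r\cdot y\le J$ gives $\sum_k\tilde x_k/y_k\le Ku$. Since $x_k^\circ\le4\tilde x_k$ on $I$, the first bound in (c) follows.

Now mix $\tilde x$, with weight $1/u$, with a pessimistic optimum. The mixture is within $f$ of optimal, so $p_k\ge\tilde x_k/u$. Because $x^\circ$ has at most $D$ nonzero coordinates, $\sum_{k\in I}x_k^\circ/(Dp_k)\le4u$. The second bound in (c) follows from $1/v_k\le1/(Ky_k)+1/(Dp_k)$. ∎

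## B. Proof of Theorem 1

In Sections B.1 and B.2, assume $E\ge1$ and $\delta\le1/100$. Then $K\le\tilde B$, and the definitions give
$$
\delta\ge\sqrt{K/\tilde B},\qquad \gamma\le\delta,\qquad \frac{KL}W=\frac\gamma{2^{11}},\qquad e_E=f_{E-1}=\delta. \tag{6}
$$
For the last identity, $\gamma^{1-2^{-E}}\le\delta$ is equivalent to $\delta\ge(K/\tilde B)^{\beta_E}$. Similarly, $\rho(\rho\gamma')^{1-2^{1-E}}\le\delta$ is equivalent to $\delta\ge\rho(M/\tilde B)^{\beta_{E-1}}$. Since $\rho\le1$ and $\rho\gamma'\le\gamma$, we also have
$$
\sqrt{\gamma e_{l-1}}\le e_l,\qquad \rho\sqrt{\gamma'f_{l-1}}\le f_l. \tag{7}
$$

We analyze a run that ignores the stopping rule, and then show that this run is feasible with high probability. Every individual sample size in it is at most $T$. Indeed, $N_k^1\le W/b+1$, $y_k\le1$, and $v_k\le D\le M_0$ when $g\ge1$.

### B.1. Preliminary Lemmas

**Lemma 2.** *Except with probability $De^{-L}$, the clean event implies that $N^1/T\in40\delta\,\mathcal P(N^1)$ and that $\sum_kx_kw(N_k^1)^2\le\gamma/4$ for every DLP-feasible $x$.*

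*Proof.* Let $\Psi=D^{-1}\sum_{i=0}^de^{Z_i/W}$, which starts at 1. While $\Psi\le5$, we have $\|\lambda\|_1\le5K/W\le1$ and $\lambda_i\ge1/W$. The consumption vector $U$ of the next arm therefore satisfies $1\le\lambda\cdot U\le2$ and $U_i\le2W$.

Since $e^x-1\le4x$ on $[0,2]$, this arm increases $\Psi$ by at most $4\lambda\cdot U/K\le8/K$. So $\Psi\le5$ throughout step 1. At its end, $\|\lambda^*\|_1\le5K/W$ and $Z_i\le W\log(5D)\le WL$.

Fix the tapes and a resource $i$. Let $Z_i'$ be the consumption of the unsampled arms $k$ in their first $N_k^1$ pulls. Let $U^j$ be the consumption of the $j$th sampled arm, and let $\bar U^j$ be its conditional mean given the earlier draws. Prices only increase, and higher prices shorten a visit. Hence $\bar U^j\ge Z_i'/K$ on every path.

Because $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_j(\bar U^j/2-U^j)/(2W)\big)$ is a supermartingale. So, with probability at least $1-e^{-L}$,
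$$
\lfloor K/2\rfloor\,Z_i'/K\le\sum_j\bar U^j\le2Z_i+4WL\le6WL .
$$
Then $Z_i+Z_i'\le19WL=19\delta B$. Take a union bound over $i$. Since $\bar c_{ik}(t)\le2\hat c_{ik}(t)+2L/t$,
$$
\sum_kN_k^1\,\bar c_{ik}(N_k^1)\le38\delta B+2KL\le40\delta B .
$$
This is the first claim.

For the second, (3) gives $\hat c_{ik}(t)\le2c_{ik}+2L/t$. The stopping rule then implies
$$
1\le2N_k^1\sum_i\lambda_i^*c_{ik}+2L\|\lambda^*\|_1\le2N_k^1\sum_i\lambda_i^*c_{ik}+\tfrac12 .
$$
Therefore $\sum_kx_k/N_k^1\le4b\|\lambda^*\|_1\le20bK/W$, and $\sum_kx_kw(N^1_k)^2\le80KL/W\le\gamma/4$. ∎

For the next lemma, let $Q=\{x\ge0:Gx\le q\}$ be bounded and contain a strictly positive vector, where $G$ has $D+1$ rows. For $z\ge0$, put
$$
\|z\|_Q=\min\{\theta\ge0:z\le\theta x\text{ for some }x\in Q\}.
$$
Write $\mathbf 1_k$ for the $k$th unit vector.

**Lemma 3.** *Let $k_1,\dots,k_g$ be random indices with $\mathbb P(k_j=k\mid k_1,\dots,k_{j-1})\le4/K$ for all $k$. Let $v^j\ge0$ be determined by $k_1,\dots,k_{j-1}$, with $\|v^j\|_Q\le K$ and $\|v_k^j\mathbf 1_k\|_Q\le D$ for all $k$. Then $z=\sum_jv^j_{k_j}\mathbf 1_{k_j}$ satisfies $\|z\|_Q\le M_0$ with probability at least $1-e^{-L}$.*

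*Proof.* By LP duality, $\|z\|_Q=\max_{\ell\in\mathcal L}\ell\cdot z$, where
$$
\mathcal L=\{\ell=G^\top\pi:\ \pi\ge0,\ q\cdot\pi\le1,\ \ell\ge0\}.
$$
In particular, $\|z\|_Q\le gD$ always. Each $\ell\in\mathcal L$ satisfies $\ell\cdot x\le1$ on $Q$, so $\mathcal L$ is a polytope of dimension at most $D+1$. Let $\sigma$ be the uniform probability measure on it.

For fixed $\ell\in\mathcal L$, the variable $\ell_{k_j}v_{k_j}^j$ lies in $[0,D]$ and has conditional mean at most 4. Using $e^x\le1+2x$ on $[0,1]$, we get
$$
\mathbb E\int e^{\ell\cdot z/D}\,d\sigma(\ell)\le e^{8g/D}.
$$
Let $\ell^*$ attain $\|z\|_Q$. The set $\frac12\ell^*+\frac12\mathcal L$ has measure at least $2^{-(D+1)}$, and $\ell\cdot z\ge\|z\|_Q/2$ on it. The integral is therefore at least $2^{-(D+1)}e^{\|z\|_Q/(2D)}$. By Markov's inequality, $\|z\|_Q\le16g+2D(D+1+L)$ except with probability $e^{-L}$. ∎

### B.2. Regret of Algorithm 1

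**Lemma 4.** *The regret of Algorithm 1 is at most $100\,\delta T$.*

*Proof.* Condition on the tapes and on the draws in step 1, and assume (3) and the conclusions of Lemma 2. All the vectors $N^l$ are now fixed. Expectations below are over $k_1,\dots,k_g$.

Take an optimal vertex $x^*$ of the DLP. It has at most $D$ nonzero coordinates. Obtain $x^\circ$ by setting to zero the coordinates with $w(N_k^1)>1/2$. By Lemma 2, the removed mass is at most $\gamma\le\delta$, so Lemma 1 applies to $x^\circ$.

**Step 1: $\varepsilon(N^l)\le e_l$ for $1\le l\le E$.** For $l=1$, use Lemma 2 and the Cauchy–Schwarz inequality.

Suppose the claim holds for $l-1$. Lemma 1 then applies to $y^l$ with $u\le5$, so $y^l$ has loss at most $5e_{l-1}$. Since $N_k^{l-1}\ge1$, we have $N_k^l\ge\theta_lTy_k^l/2$. Hence
$$
\varepsilon(N^l)^2\le\sum_kx_k^\circ\frac{4L}{bN_k^l}\le\frac{8L}{\theta_lB}\cdot20K=\frac{640}{2^{11}}\,\gamma e_{l-1}\le e_l^2 .
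$$

**Step 2: the deferred arms.** Let $F_l=\sum_jx^\circ_{k_j}w(V_j^l)$. We show that $\mathbb EF_l\le f_l$ for $0\le l<E$.

Given $k_1,\dots,k_{j-1}$, the arm $k_j$ is uniform on at least $K/4$ arms. This gives $\mathbb EF_0\le\rho\le f_0$. If $M<M_0$, then $V_j^l=N^l_{k_j}$ for $l\ge1$ and $\rho\gamma'=\gamma$, so $\mathbb EF_l\le\rho e_l\le f_l$. The case $g=0$ is trivial. It remains to treat $g\ge1$ and $M=M_0$.

By induction on $l$, the count $V_j^l$ is a function of $k_1,\dots,k_j$, whereas $N^{l,j}$ and $v^{l,j}$ are functions of $k_1,\dots,k_{j-1}$ alone. Let $u^{l,j}$ be the value of $u$ in Lemma 1 for the pair $(N^{l,j},f_{l-1})$. Since $\varepsilon(N^{l,j})\le e_l+F_{l-1}$,
$$
u^{l,j}\le u_l:=5+3F_{l-1}/f_{l-1}.
$$
The induction hypothesis for $F_{l-1}$ gives $\mathbb Eu_l\le8$.

Any possible value $k$ of $k_j$ has $N_k^{l,j}=N_k^l\ge N_k^1$. If $x_k^\circ>0$, it therefore lies in the set $I$ of Lemma 1. Also, $V_j^l\ge\vartheta_lTv_{k_j}^{l,j}/(2M)$. By Cauchy–Schwarz and Lemma 1(c),
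$$
\mathbb E\big[x^\circ_{k_j}w(V_j^l)\,\big|\,k_1,\dots,k_{j-1}\big]
\le\frac4K\sum_{k\in I}x_k^\circ\sqrt{\frac{8LM}{\vartheta_lB\,v_k^{l,j}}}
\le\frac4K\sqrt{\frac{\gamma'f_{l-1}u^{l,j}}8}.
$$
Sum over $j$ and apply Jensen's inequality and (7). This gives $\mathbb EF_l\le\rho\sqrt{\gamma'f_{l-1}}\le f_l$.

**Step 3: the cost of the longer visits.** This step concerns only the case $g\ge1$ and $M=M_0$. For $l<E$ and a positive integer $\bar u\le T$, let
$$
Q_{l,\bar u}=\{x\in\mathcal P(N^l):\mathrm{loss}_{N^l}(x)\le\bar uf_{l-1}\}.
$$
Suppose $u^{l,j}\le\bar u$. Since $N^{l,j}\le N^l$, Lemma 1(b) shows that $Q_{l,\bar u}$ contains $y(N^{l,j},f_{l-1})$ and the plans attaining $p_k(N^{l,j},f_{l-1})$. Hence Lemma 3 applies to the vectors $v^{l,j}\,\mathbb 1\{u^{l,j}\le\bar u\}$. If $Q_{l,\bar u}$ has no strictly positive point, then no $j$ has $u^{l,j}\le\bar u$, and we omit this pair $(l,\bar u)$.

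Take a union bound over $(l,\bar u)$, and then choose $\bar u=\lceil u_l\rceil\le6+3/\delta\le T$. Except with probability $ETe^{-L}$, every $l<E$ has a plan $x^l\in\mathcal P(N^l)$ with
$$
\sum_jv_{k_j}^{l,j}\mathbf 1_{k_j}\le Mx^l,\qquad \mathrm{loss}_{N^l}(x^l)\le2u_lf_{l-1}.
$$

**Step 4: the final program.** Let $x^0=N^1/(40\delta T)$. If $E=1$, set its deferred coordinates to zero. On the event of Step 3,
$$
\frac{\hat N}T\le40\delta\,x^0+\sum_{l=2}^E\theta_ly^l+\sum_{l=1}^{E-1}\vartheta_lx^l, \tag{8}
$$
where the last sum is omitted if Step 3 does not apply. By monotonicity, every plan on the right belongs to $\mathcal P(\hat N)$ and retains its loss bound. The weights total at most $0.4+2E/(4L)\le0.9$, since $E\le\bar\nu\le L$.

We have $\varepsilon(\hat N)\le e_E+F_{E-1}$. So Lemma 1(a) provides $\tilde x\in\mathcal P(\hat N)$ with loss at most $4\delta+3F_{E-1}$. Add a multiple of $\tilde x$ to the right side of (8) so that the weights total $1-\delta$. The result is feasible for step 4 of the algorithm. Therefore
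$$
\mathrm{loss}_{\hat N}(\hat x)\le\delta+40\delta+\frac{5\delta}4+\frac\delta{2L}\sum_{l=1}^{E-1}u_l+4\delta+3F_{E-1},
$$
again omitting the sum if Step 3 does not apply. The right side is nonnegative, and by Step 2 and (6) its expectation is at most $54\delta$.

**Step 5: realized consumption and revenue.** Let $N_k'=\lfloor T\hat x_k\rfloor$, so $\sum_kN_k'\le T$. By (3) and Cauchy–Schwarz, these pulls consume at most
$$
\sum_k\big(\sqrt{N_k'c_{ik}}+\sqrt L\big)^2\le\big(\sqrt{(1-\delta)B}+\sqrt{KL}\big)^2\le B
$$
of resource $i$. The last inequality uses $\sqrt{KL/B}\le\delta/2$. So the actual process completes all these pulls. They earn at least
$$
T\,\underline r(\hat N)\cdot\hat x-K-\sqrt{KTL}\ \ge\ T\big(J-\mathrm{loss}_{\hat N}(\hat x)-2\delta\big).
$$
The excluded events have total probability at most $(2KDT+D+ET)e^{-L}\le1/T$. The regret is thus at most $56\delta T+1+T/B\le100\delta T$. ∎

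### B.3. Proof of the Upper Bound

**Switches.** Step 4 uses at most $D$ arms, because $\hat x$ is a vertex. If $g=0$ and $E\ge1$, each epoch uses at most $K-1$ switches, so the total is at most $E(K-1)+D\le s$.

If $g=m+\nu$, there are at most $(\nu+1)K-g+D$ runs of consecutive pulls of one arm. The number of switches is then at most $(\nu+1)(K-1)+D-m=s$.

**Regret.** We may assume $B\ge K$, since otherwise the bound is trivial. Whenever $E\ge1$, the regret is at most $100\delta T$, either by Lemma 4 or because $\delta>1/100$. It remains to bound $\delta$ in each case of (4).

*Case 1: $\nu\ge\bar\nu$.* Since $1/2-\beta_{\bar\nu}\le1/(2L)$, we have $\delta\le CL\sqrt{K/B}\le CL(K/B)^{\beta_{\nu+1}}$.

*Case 2: $\nu<\bar\nu$ and $m+\nu>K/4$.* Here $m\ge K/(4(1+\nu))$. For $\nu=0$, the claimed bound is at least a constant times $T$ and holds trivially. For $\nu\ge1$,
$$
\delta\le CL(K/B)^{\beta_\nu}\le CL(1+\nu)^{3/2}\,\frac mK\Big(\frac mB\Big)^{\beta_\nu}.
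$$
This suffices because $\kappa\ge1$ and $1+\nu\le C\sqrt L$.

*Case 3: $E=\nu+1$ and $g=m+\nu$.* Here $m\le g\le(1+\nu)m\le C\sqrt L\,m$. Comparing the three expressions that define $M$ with those that define $\kappa$ gives $M\le CL\kappa m$. Hence
$$
\delta\le CL\Big(\frac KB\Big)^{\beta_{\nu+1}}+C\sqrt L\,\frac mK\Big(\frac{L^3\kappa m}B\Big)^{\beta_\nu}.
$$
Since $\beta_\nu\le1/2$, the theorem follows. ∎

## C. Proof of Theorem 2

Notation introduced in this section is local to it. Fix $\phi\in\Phi[s]$ and write $R=R_s^\phi(T)$.

### C.1. Preliminaries

Let $1\le h\le K/2$ be an integer and let $0<\eta\le1/4$. Give each arm $k$ a type $j(k)\in\{0,\dots,h-1\}$, with at least two arms of each type. Consider the Hartley matrix
$$
H_{ij}=\cos(2\pi ij/h)+\sin(2\pi ij/h),\qquad 0\le i,j<h .
$$
It is symmetric, with $H^2=hI$ and $|H_{ij}|\le\sqrt2$. Row 0 consists of ones, and every other row sums to zero. Define
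$$
a_{0k}=1,\qquad a_{ik}=1+\eta H_{i,j(k)}\ \ (1\le i<h),\qquad \bar a_k=\frac1h\sum_{i=0}^{h-1}a_{ik}.
$$
All these numbers lie in $[1/2,3/2]$.

Some periods produce a *tick*. A tick of arm $k$ places load $a_{ik}$ on constraint $i$, and each of the $h$ constraints has capacity $S$. We represent constraint $i$ by a resource $i'$ by letting the tick consume $a_{ik}B_{i'}/S$ of that resource. Unassigned resources are never consumed. We use two families of instances, indexed by $\mu\in[-1/2,1/2]^K$.

- **Family I** ($h\le d+1$). Here $S=T$, every period is a tick, and constraint 0 is the horizon. The reward is $\bar a_k/2$ times a Bernoulli variable with mean $(1+\mu_k)/2$. Set $\omega=1/4$.
- **Family II** ($h\le d$ and $\bar B\le T/32$). Here $S=2\bar B$, and every constraint is a resource. Put $p=4S/T\le1/4$. Arm $k$ ticks with probability $p/(1+\mu_k)$ and earns $\bar a_k/2$ in every period. Set $\omega=1/(2p)$.

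In both families, rewards and consumptions lie in $[0,1]$, and $T/(8S)\le\omega\le T/(4S)$. The expected reward of a pull equals $\omega\bar a_k(1+\mu_k)$ times its tick probability.

In Family II, let $\phi$ keep its last arm after period $T$ until a capacity is exceeded. This can only increase its revenue. In either family, let $X_k$ count the ticks of arm $k$, excluding a tick that exceeds a capacity. Then $\sum_ka_{ik}X_k\le S$ for all $i$, and at least $\lfloor S/2\rfloor$ ticks are counted. Optional stopping gives
$$
\mathrm{Rev}_\mu(\phi)\le\omega\Big(\mathbb E_\mu\sum_k\bar a_k(1+\mu_k)X_k+3\Big). \tag{9}
$$

Conversely, take integers $x_k\ge0$ that satisfy the capacities, and play each arm in turn for $x_k$ ticks. This schedule earns at least
$$
\omega\Big(\sum_k\bar a_k(1+\mu_k)x_k-1\Big). \tag{10}
$$
In Family I this is immediate. In Family II, the duration $\tau$ of the schedule has mean at most $2S/p=T/2$ and variance at most $4S/p^2$. Truncation at $T$ therefore costs at most $\mathbb E(\tau-T)_+\le\mathrm{Var}(\tau)/(2T)\le\omega$.

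### C.2. Revenue Loss from an Underused Type

**Lemma 5.** *Suppose that $X\ge0$ satisfies the capacities and that some type has at most $S/(2h)$ ticks. Then $\sum_k\bar a_kX_k\le S-\eta S/(4h)$.*

*Proof.* Let $Y_j$ be the number of ticks of type $j$, and let $\sigma_i\ge0$ be the slack in constraint $i$. Then $(HY)_0=S-\sigma_0$ and $(HY)_i=(\sigma_0-\sigma_i)/\eta$ for $i\ge1$. Using $H^2=hI$ and $\sum_{i\ge1}H_{ji}\ge-1$, we obtain
$$
hY_j=S-\sigma_0+\frac1\eta\sum_{i\ge1}H_{ji}(\sigma_0-\sigma_i)\ge S-\frac2\eta\sum_{i\ge0}\sigma_i .
$$
Thus $\sum_i\sigma_i\ge\eta S/4$. Finally, $\sum_k\bar a_kX_k=S-h^{-1}\sum_i\sigma_i$. ∎

### C.3. Technical Lemmas

In Family I, an arm's tape consists of its Bernoulli variables. In Family II, it consists of the geometric numbers of pulls between its ticks. While an arm has at most $t$ ticks, at most $t+1$ entries of its tape have been consulted. For $\pi\in(0,1]$, let $q(\pi)=2+\log(1/\pi)$.

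**Lemma 6.** *There is an absolute constant $c_1\in(0,1/8]$ with the following property. Let $A$ be an event that depends on tape $k$ only through its first $t\ge1$ entries, with $\mathbb P_0(A)\ge\pi$. If $\mu$ is supported on $k$ and $|\mu_k|\le c_1/(q(\pi)\sqrt t)$, then $\mathbb P_\mu(A)\ge\pi/5$.*

*Proof.* Put $q=q(\pi)$. Let $z$ be the log-likelihood ratio of one entry of tape $k$, so that $\mathbb E_0e^z=1$. In Family I, $|z|\le2|\mu_k|$. In Family II, an entry $G$ gives
$$
z=-\log(1+\mu_k)+(G-1)\log\Big(1+\frac{p\mu_k}{(1+\mu_k)(1-p)}\Big).
$$
So $|z|\le4|\mu_k|(1+pG)$, and $\mathbb P_0(pG>x)\le e^{1-x}$. Since $q|\mu_k|\le1/8$, both families satisfy $\mathbb E_0[z^2e^{q|z|}]\le C\mu_k^2$.

Apply $e^x\le1+x+x^2e^{|x|}$ first to $z$ and then to $-qz$. This gives $-\mathbb E_0z\le C\mu_k^2$ and $\mathbb E_0e^{-qz}\le1+Cq^2\mu_k^2$.

Let $\Xi$ be the likelihood ratio of the first $t$ entries. For small enough $c_1$, we have $\mathbb E_0\Xi^{-q}\le e$. Hence $\mathbb P_0(\Xi<1/e)\le e^{1-q}=\pi/e$, and $\mathbb P_\mu(A)\ge e^{-1}(\pi-\pi/e)\ge\pi/5$. ∎

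**Lemma 7.** *Let $t'\le S/2$ be an integer and let $0\le t\le t'$. Suppose that, with $\mathbb P_0$-probability at least $\pi$, arm $k$ produces at most $t$ of the first $t'$ ticks. If $20\eta\le\Delta\le c_1/(q(\pi)\sqrt{t+1})$, then*
$$
R\ge\omega\big(\pi\Delta(t'-t)/10-7\big).
$$

*Proof.* Set $\mu_k=\Delta$ and all other coordinates of $\mu$ to zero. By Lemma 6, the event has $\mathbb P_\mu$-probability at least $\pi/5$.

Let $i$ maximize $a_{ik}$, and put $v=\bar a_k(1+\Delta)/a_{ik}$. By (10), playing only arm $k$ earns at least $\omega(vS-4)$. With $\zeta=3\eta/2$, every other arm $k'$ satisfies
$$
va_{ik'}-\bar a_{k'}\ge(1+\Delta)(1-3\zeta)-(1+\zeta)\ge\Delta/2 .
$$
Constraint $i$ therefore implies
$$
\sum_{k'}\bar a_{k'}(1+\mu_{k'})X_{k'}\le vS-\frac\Delta2\sum_{k'\ne k}X_{k'} .
$$
On the event, the last sum is at least $t'-t$. Now apply (9). ∎

As a first consequence, take $h=1$, so that $\eta$ is irrelevant, and let $t'=\lfloor S/2\rfloor$. By averaging and Markov's inequality, some arm produces at most $3t'/(2K)$ of the first $t'$ ticks with probability at least $1/3$. Since $S\ge\max\{K,C\}$, Lemma 7 gives
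$$
R\ge\omega(c\sqrt{KS}-7)\ge cT\sqrt{K/S}. \tag{11}
$$

### C.4. The Cover-Time Argument

**Lemma 8.** *Consider either family with $h$ types. Let $E\ge1$ and $1\le m'\le K$ be integers with $h-1\le s\le E(K-1)+h-m'$. With $\beta=\beta_{E-1}$,*
$$
R\ge\frac{cT}{\log^2T}\cdot\frac{m'}K\Big(\frac{m'}S\Big)^{\beta}h^{-(1-\beta)} .
$$

*Proof.* Set
$$
u=\max\Big\{1,\Big\lceil\frac{m'-1}E\Big\rceil\Big\},\qquad \Lambda=\Big(\frac S{4hu}\Big)^{1-\beta},\qquad t_l=u\Lambda^{2-2^{1-l}}\quad(0\le l\le E).
$$
Then $m'/(2E)\le u\le\min\{m',K-1\}$, $t_0=u$, and $t_E=S/(4h)$.

If $\Lambda^{2^{1-E}}<4$, then
$$
\frac{m'}K\Big(\frac{m'}S\Big)^\beta h^{\beta-1}\le\sqrt{\frac KS}\,\Big(\frac S{hu}\Big)^{1/2-\beta}\le2\sqrt{\frac KS}\,\Lambda^{2^{-E}}\le4\sqrt{\frac KS},
$$
and (11) proves the claim. So assume $\Lambda^{2^{1-E}}\ge4$. Then $t_l\ge4t_{l-1}$ for all $l$, and $E\le\log_2\log_2T$. Put
$$
\pi=\frac u{2K(E+1)},\qquad \Delta_l=\frac{c_1}{q(\pi)\sqrt{3t_{l-1}/u}},\qquad \eta=\frac{\Delta_E}{20}.
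$$
For every $l$, we have $\Delta_l\ge20\eta$ and $\Delta_lt_l=c_1u\Lambda/(\sqrt3\,q(\pi))$.

Let $\tau_0=1$. Let $\tau_l$ be the first period by which $K-u+1$ distinct arms have been played in $[\tau_{l-1},\tau_l]$, or $\infty$ if there is none. Call stage $l$ *timely* if $\tau_l<\infty$ and at most $t_l$ ticks occur strictly before $\tau_l$.

Either some $l\le E$ is the first stage that is not timely, or all $E$ stages are timely. One of these $E+1$ events has $\mathbb P_0$-probability at least $1/(E+1)$.

**Case 1: stage $l$ is the first that is not timely.** Let $t'=\lfloor t_l\rfloor+1\le S/2$. On this event, tick number $t'$ occurs in $[\tau_{l-1},\tau_l)$. At least $u$ arms are unplayed from $\tau_{l-1}$ through that tick, and together they have at most $t_{l-1}$ ticks. So at least $u/2$ arms each produce at most $t=2t_{l-1}/u\le t_l/2$ of the first $t'$ ticks.

Averaging over arms, some fixed arm has this property with probability at least $\pi$. Since $t+1\le3t_{l-1}/u$, Lemma 7 gives
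$$
R\ge\omega(\pi\Delta_lt_l/20-7).
$$

**Case 2: all stages are timely, and $m'\ge2$.** Each stage uses at least $K-u$ switches. At most $h-m'+E(u-1)\le h-2$ switches remain at $\tau_E$. Some type is therefore never played from $\tau_E$ on, and it has at most $t_E$ ticks. By Lemma 5, $\sum_k\bar a_kX_k\le S-\eta t_E$ on this event. Off the event, the sum is at most $S$.

The benchmark can play one arm of each type for $\lfloor S/h\rfloor$ ticks. This is feasible because the loads of the $h$ types sum to $h$ on every constraint. It uses $h-1\le s$ switches and earns at least $\omega(S-h-1)$ by (10). Hence (9) gives
$$
R\ge\omega(\pi\eta t_E-h-4).
$$

**Case 3: all stages are timely, and $m'=1$.** Here $u=1$. For some arm $k$, the event $A$ that all stages are timely and $k$ is played at $\tau_E$ has $\mathbb P_0$-probability at least $\pi$. On $A$, arm $k$ is not played in $[\tau_{E-1},\tau_E)$. So $A$ depends on at most the first $t_{E-1}+1$ entries of its tape. Set $\mu_k=-\Delta_E$ and all other coordinates to zero. Lemma 6 gives $\mathbb P_\mu(A)\ge\pi/5$.

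On $A$, at most $h-1$ switches remain, so at most $h-1$ arms other than $k$ are played from $\tau_E$ on. Some type thus has at most $t_E+X_k$ ticks. If $X_k\le t_E$, Lemma 5 applies. If $X_k>t_E$, the perturbation costs $\bar a_k\Delta_EX_k\ge\eta t_E$. In either case,
$$
\sum_{k'}\bar a_{k'}(1+\mu_{k'})X_{k'}\le S-\eta t_E\quad\text{on }A,
$$
and the sum is at most $S$ off $A$. The benchmark of Case 2 can avoid arm $k$, because every type has at least two arms. Hence
$$
R\ge\omega(\pi\eta t_E/5-h-4).
$$

**Combining the cases.** In each case, $R\ge c\,\omega\pi u\Lambda/q(\pi)-\omega(h+7)$. By (11), $\omega(h+7)\le CTK/S\le CR$. Therefore
$$
R\ge\frac{cT}{E\,q(\pi)}\cdot\frac uK\Big(\frac uS\Big)^\beta h^{-(1-\beta)} .
$$
The claim follows from $u\ge m'/(2E)$ and $E^{5/2}q(\pi)\le C\log^2T$. ∎

### C.5. Proof of the Lower Bound

Recall that $s=(\nu+1)(K-1)+D-m$. Unless stated otherwise, use Family II if $d\ge1$ and $\bar B\le T/32$, and Family I otherwise. In both cases, $\bar B\le S\le32\bar B$.

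For the second term of Theorem 2, apply Lemma 8 with $E=\nu+2$, $h=1$, and $m'=\lceil K/2\rceil$. This is allowed because $m+K-1-d\ge\lceil K/2\rceil$.

For the first term, apply Lemma 8 with $E=\nu+1$ and $m'=m-(D-h)$, choosing $h$ as follows.

| Case | Family | $h$ | $m'$ |
|---|---|---|---|
| $m\ge2D$ | as above | $1$ | $m-d$ |
| $2\le m<2D$ and $\bar B\le T/32$ | II | $d$ | $m-1$ |
| all other cases with $m<2D$ | I | $D$ | $m$ |

In every row, $m/2\le m'\le K$. In the last two rows, $s\ge K+d-m\ge D$, so $s\ge h-1$. In every row we also have $S\le32B'$ and $h^{-(1-\beta_\nu)}\ge\chi$. Thus Lemma 8 yields the first term.

Averaging the two lower bounds proves Theorem 2. ∎
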